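# The Q-core of a Random Template

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Q-core of a finite structure is a minimal substructure with the same quantified constraint satisfaction problem (QCSP). We determine the Q-core of a typical template. Over a finite signature with a symbol of arity at least two, almost every structure has a one-element core. We show that almost every such structure is nevertheless a retract of each finite template with the same QCSP, and that this QCSP is Pspace-complete. We then determine, with high probability, the Q-core of the reflexive random graph $G(n,p)$ for every function $p=p(n)$. At the connectivity threshold it jumps from two vertices to all $n$. It keeps $n$ vertices until a universal vertex appears, and in a window just before this it is not an induced subgraph. The QCSP is Pspace-complete between the two thresholds and in Logspace outside them.

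## 1 Introduction

We compare two equality-free fragments of first-order logic on random finite structures:

1. primitive positive logic, built from atoms with $\exists$ and $\wedge$; and
2. positive Horn logic, which also allows $\forall$.

Their model checking problems over a fixed template $\mathcal A$ are CSP$(\mathcal A)$ and QCSP$(\mathcal A)$. We call two templates *equivalent* if they satisfy the same positive Horn sentences. All structures are finite and relational, and substructures need not be induced.

Every CSP has a canonical template, the core, which is a retract of all its other templates. Madelaine and Martin [12] introduced an analogue for the QCSP: a *Q-core* of $\mathcal A$ is a minimal substructure equivalent to $\mathcal A$. They showed that it need not be induced. They also studied it for Boolean structures, unary structures, structures with an isolated element and partially reflexive forests (see also [3]). In many of these cases a large template collapses to a very small one.

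We ask which behaviour is typical: **what is the Q-core of a random template?** We write *whp* for "with probability tending to 1 as $n\to\infty$".

**Theorem 1 (uniform templates).** *Fix a finite signature with a symbol of arity at least two, and let $\mathcal A$ be a uniformly random structure on $\{1,\dots,n\}$. Whp the core of $\mathcal A$ has one element, whereas:*

1. *every surjective polymorphism of $\mathcal A$ is a projection;*
2. *$\mathcal A$ is a retract of every equivalent template, and is its only Q-core up to isomorphism;*
3. *QCSP$(\mathcal A)$ is Pspace-complete.*

Varying the density gives a richer picture. We do this for reflexive graphs, whose core is always a single loop $\mathcal K_1^*$. A vertex is *universal* if it is adjacent to every vertex. A vertex $c\ne a$ *dominates* $a$ if it is adjacent to every neighbour of $a$, including $a$ itself. We write $\mathcal G^\circ$ for $\mathcal G$ with all edges between distinct dominated vertices deleted, and $\mathcal P_{111}$ for the reflexive path on three vertices.

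**Theorem 2 (all densities).** *Let $p=p(n)\in[0,1]$ be arbitrary, and let $\mathcal G$ be $G(n,p)$ with a loop at every vertex. Whp the following hold.*

1. *If $\mathcal G$ is disconnected, its Q-core is $2\mathcal K_1^*$. If it has a universal vertex, its Q-core is $\mathcal P_{111}$, or $\mathcal K_1^*$ when $\mathcal G$ is complete. In these cases QCSP$(\mathcal G)$ is in Logspace.*
2. *Otherwise, $\mathcal G^\circ$ is the only Q-core of $\mathcal G$, every equivalent template has at least $n$ elements, and QCSP$(\mathcal G)$ is Pspace-complete. In this case $\mathcal G^\circ\ne\mathcal G$ if and only if some vertex has exactly one non-neighbour.*

The classical thresholds for connectivity and minimum degree [1] now give Table 1.

| Range | Q-core (whp) | QCSP |
|---|---|---|
| $np\le \ln n-\omega$ | $2\mathcal K_1^*$ | in Logspace |
| $np\ge\ln n+\omega$ and $nq\ge \ln n+\ln\ln n+\omega$ | $\mathcal G$ | Pspace-complete |
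| $\ln n+\omega\le nq\le\ln n+\ln\ln n-\omega$ | spanning, not induced | Pspace-complete |
| $\omega/n\le nq\le\ln n-\omega$ | $\mathcal P_{111}$ | in Logspace |

*Table 1: The evolution of the Q-core, where $q=1-p$ and $\omega\to\infty$.*

The closest earlier work is that of Łuczak and Nešetřil. They proved that almost all relations are *projective*, meaning that their idempotent polymorphisms are projections [10], and they studied when a loopless random graph is projective [11]. Kazda [5] studied the complexity of the CSP with constants over random templates.

For a rigid core, projectivity controls all polymorphisms. Our templates have constant endomorphisms, and then it does not even control the surjective ones. Kunos, Larose and Pazmiño Pullas [7] give projective posets with surjective polymorphisms that depend on several variables, and show that checking binary polymorphisms is not enough. Structures without such polymorphisms are called *Słupecki*; known examples include the reflexive cycles of length at least four [8]. Theorem 1 shows that almost all structures over the stated signatures are Słupecki.

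Section 2 passes from polymorphisms to Q-cores. Sections 3, 4 and 5 describe the surjective polymorphisms in three ranges of density, each by a different method. Section 6 deduces the two theorems.

## 2 From polymorphisms to Q-cores

A *polymorphism* of $\mathcal A$ is a homomorphism $\mathcal A^r\to\mathcal A$. We write $\twoheadrightarrow$ for surjective homomorphisms, and recall two results.

**Theorem 3 (containment [3]).** *Let $|A|\ge2$. Every positive Horn sentence true in $\mathcal A$ is true in $\mathcal B$ if and only if $\mathcal A^r\twoheadrightarrow\mathcal B$ for some $r$.*

The restriction on size is harmless, since a one-element structure is equivalent only to structures in which each relation is empty or full.

**Theorem 4 (preservation [2]).** *Surjective polymorphisms preserve all relations definable in positive Horn logic. If $\mathcal A$ and $\mathcal A'$ have the same domain and finite signatures, and every surjective polymorphism of $\mathcal A$ is a polymorphism of $\mathcal A'$, then QCSP$(\mathcal A')$ reduces to QCSP$(\mathcal A)$ in polynomial time.*

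Given $h:\mathcal A^r\twoheadrightarrow\mathcal B$ and $g:\mathcal B^s\twoheadrightarrow\mathcal A$, we obtain a surjective polymorphism of $\mathcal A$ with $s$ blocks of variables:
$$f(x^1,\dots,x^s):=g(h(x^1),\dots,h(x^s)).\tag{1}$$

**Lemma 1 (retraction).** *Suppose that $\mathcal A$ has a relation that is neither empty nor full, and that its surjective polymorphisms are projections. Then items 2 and 3 of Theorem 1 hold for $\mathcal A$.*

*Proof.* Let $\mathcal B$ be equivalent to $\mathcal A$. Since (1) is a projection, $b\mapsto g(b,\dots,b)$ is a left inverse of $a\mapsto h(a,\dots,a)$. So $\mathcal A$ is a retract of $\mathcal B$. The same applies to any Q-core of $\mathcal B$, which by minimality is a copy of $\mathcal A$. Projections preserve all relations, so Theorem 4 gives Pspace-hardness. ∎

For graphs we need to allow a few exceptions. Write $D$ for the set of dominated vertices.

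**Definition 1.** A reflexive graph is *tame* if it is connected, has no universal vertex, and each surjective polymorphism $f$ has a coordinate $j$ such that, for all $x$,
$$f(x)\ne x_j\quad\Longrightarrow\quad x_j\in D\ \text{ and }\ f(x)\notin D.\tag{2}$$

**Proposition 1.** *If $\mathcal G$ is tame, then $\mathcal G^\circ$ is its only Q-core, no equivalent template has fewer elements, and QCSP$(\mathcal G)$ is Pspace-complete.*

*Proof.* No two vertices have the same neighbourhood, since transposing them would violate (2). Hence every $a\in D$ is dominated by some $\hat a\notin D$.

*Equivalence.* Using two non-adjacent vertices, choose pairwise non-adjacent points $w_a$, for $a\in D$, in some power $\mathcal G^r$. Send $(a,w)$ to $\hat a$ if $a\in D$ and $w\ne w_a$, and to $a$ otherwise. This gives $\mathcal G^{1+r}\twoheadrightarrow\mathcal G^\circ$. The identity gives $\mathcal G^\circ\twoheadrightarrow\mathcal G$.

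*Size.* Let $\mathcal B$ be equivalent to $\mathcal G$, and form $f$ as in (1). We may assume that $j$ lies in the first block. By (2), for each vertex $a$ there is a point $x$ with $x_j=f(x)=a$. Let $b_a$ be the image under $h$ of its first block. Suppose that $b_a=b_c$ with $a\neq c$. Exchanging first blocks gives a point with $j$th coordinate $a$ and value $c$, and another with $j$th coordinate $c$ and value $a$. Then (2) gives both $a\in D$ and $a\notin D$. So the $b_a$ are distinct.

*Uniqueness.* If $\mathcal B$ is also a substructure of $\mathcal G$, it is therefore spanning, and $h$ is itself a surjective polymorphism of $\mathcal G$. Let $j$ now be its coordinate. Given an edge $ab$ with $b\notin D$, choose $x$ with $x_j=h(x)=a$. Changing $x_j$ to $b$ gives an adjacent point with value $b$, so $ab$ is an edge of $\mathcal B$. As $\mathcal B$ satisfies $\forall x\,E(x,x)$, it contains $\mathcal G^\circ$.

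*Hardness.* There are two vertices $0,1\notin D$, since a sole undominated vertex would be universal. There are also two vertices $a_0,a_1$ such that $f(x)=a_i$ always implies $x_j=a_i$. This is immediate from (2) unless $D$ is a singleton $\{a_0\}$. In that case take a neighbour $b\neq a_0$ of $a_0$, and a non-neighbour $a_1$ of $b$. If $x_j=a_0$ then $f(x)$ is adjacent to $b$, and so differs from $a_1$.

All surjective polymorphisms thus preserve every relation on $\{0,1\}$, as well as
$$T:=\{(x,y): y\in\{0,1\},\ (x=a_0\Rightarrow y=0),\ (x=a_1\Rightarrow y=1)\}.$$
A Boolean quantifier $\forall y$ is simulated by $\forall x\exists y$ with the conjunct $T(x,y)$. Theorem 4 now gives a reduction from quantified 3-SAT. ∎

We use Chernoff bounds freely, together with three results on $G(n,p)$.

- If $np,nq\ge\ln^2n$, then whp it has no non-trivial automorphism [6].
- If $np\ge0.9\ln n$, then whp its adjacency matrix $M$ satisfies $\|M-pJ\|=O(\sqrt{np})$, where $J$ is the all-ones matrix [9, Theorem 5.2]. Adding loops does not affect this bound.
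- If $np\to\infty$ and $np=n^{o(1)}$, then whp every component has diameter at most $(1+o(1))\ln n/\ln(np)$ [4].

## 3 The case of sparse graphs

Throughout this section $d:=np$ satisfies $0.9\ln n\le d=n^{o(1)}$. Put $L:=\ln n/\ln d$, which tends to infinity. Degrees, leaves and cycles refer to the graph without its loops. A vertex is *low* if its degree is below $1000$, and *high* otherwise.

**Lemma 2.** *Whp the following hold.*

- **(S1)** *All degrees are at most $10d$. Hence a ball of radius $cL$, for constant $c$, has at most $n^{c+o(1)}$ vertices.*
- **(S2)** *No connected subgraph on at most 20 vertices has two cycles. There are at most $n^{o(1)}$ triangles.*
- **(S3)** *No low vertex is within distance 10 of another low vertex, or of a cycle of length at most 10.*
- **(S4)** *Every set of $s$ vertices, with $1\le s\le102n/d^3$, spans fewer than $1.9s$ edges.*
- **(S5)** *Any two sets of at least $n^{0.96}$ vertices are at distance at most $L/2$.*

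*Proof.* (S1) is a Chernoff bound. The expected numbers of minimal forbidden configurations in (S2) and (S3) are $O(d^{21}/n)$ and $d^{O(1)}(ne^{-2d}+e^{-d})$. The expected number of triangles is $O(d^3)$. For (S4), the failure probability at size $s$ is at most $(C(s/n)^{0.9}d^{1.9})^s\le(C'd^{-0.8})^s$, for constants $C,C'$.

For (S5), let $n^{0.96}\le s\le n/10$. A given $s$-set sends fewer than $0.4sd$ edges to its complement with probability at most $n^{-0.1s}$, and there are at most $(en^{0.04})^s$ such sets. So whp every such set $X$, with set of neighbours $Y$, satisfies
$$0.4sd\le \mathbf 1_X^{\mathsf T}M\mathbf 1_Y\le ps|Y|+O(\sqrt{ds|Y|}).$$
Thus $|Y|\ge\min(n/5,\Omega(ds))$, and the ball of radius $(0.04+o(1))L$ around $X$ has at least $n/10$ vertices. By the spectral bound, any two sets of that size are joined by an edge. ∎

**Lemma 3 (rigidity).** *Whp every endomorphism of the reflexive graph $\mathcal G$ whose fibres have size at most $n^{0.96}$ fixes all high vertices.*

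*Proof.* Suppose that such an endomorphism moves a set $B$ of $s\ge1$ high vertices and fixes the other high vertices. Let $g$ agree with it on $B$ and be the identity elsewhere. Call a pair of vertices $e$ *active* if it meets $B$ and $g(e)\ne e$.

By (S3), each vertex of $B$ has at least 999 high neighbours. At most $s/2$ pairs are transposed by $g$. So at least $499s$ active pairs are edges that $g$ maps to an edge or a single vertex.

Now fix $B$ and $g$, with fibres of size at most $n^{0.96}+1$, before exposing the graph. There are at most $n^{2s}$ choices. The arcs $e\to g(e)$ form a loopless digraph of out-degree at most one on the active pairs, so these pairs can be properly coloured with three colours.

Fix a colour class and expose all pairs outside it. We may assume that the exposed degrees are at most $10d$. Then at most $sn^{0.96+o(1)}$ pairs of the class are mapped to an edge or a vertex. The probability that $100s$ of them are edges is at most
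$$\big(n^{0.96+o(1)}p\big)^{100s}=n^{-(4-o(1))s}.$$
A union bound over $s$, $B$, $g$ and the three classes completes the proof. ∎

The next proof exploits commuting elements of a free fundamental group, as in Wrochna's work on homomorphisms from products to square-free graphs [15].

**Proposition 2.** *Whp, if $\mathcal G$ is connected then it is tame and $\mathcal G^\circ=\mathcal G$.*

*Proof.* Let $f:\mathcal G^r\twoheadrightarrow\mathcal G$. A *line* of $f$ is an endomorphism obtained by fixing all coordinates but one. The *flow* of a closed walk records the net number of times it traverses each oriented edge, ignoring loops and edges of triangles.

*Step 1. There is a line $g$ such that, for each closed walk $C$ of $\mathcal G^r$, the flow of $f(C)$ is supported inside the image of $g$.*

By (S2) the triangles of $\mathcal G$ are vertex-disjoint. Delete the loops and contract each triangle to a point. The resulting multigraph has a free fundamental group $\Pi$, and flow is a homomorphism from $\Pi$ to a free abelian group. Closed walks of $\mathcal G$ of length at most three become null-homotopic.

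Fix a point $o$ of $\mathcal G^r$. Let $\Pi_i\le\Pi$ consist of the images of closed walks at $o$ that vary only coordinate $i$. Using triangles of $\mathcal G^r$, we can split any step into single-coordinate steps, and exchange consecutive steps in different coordinates. So elements of distinct $\Pi_i$ commute, and the $\Pi_i$ generate the images of all closed walks at $o$.

If all $\Pi_i$ are trivial, any line will do. Otherwise choose $1\ne h\in\Pi_j$, and let $g$ be the line through $o$ in direction $j$. Commuting elements of a free group are powers of a common element. Hence, for $i\ne j$, all flows from $\Pi_i$ are rational multiples of the flow of $h$. This proves the claim for walks at $o$. Moving the base point does not change a flow, so it holds for all closed walks.

*Step 2. All fibres of $g$ have size at most $n^{0.96}$.*

Suppose that some fibre is larger. By (S5), fewer than $n^{0.96}$ vertices are further than $L/2$ from it. By (S1), the image of $g$ then has at most $2n^{0.96}$ vertices. So some vertex $c_0$ is further than $0.03L$ from this image and from all triangles.

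The diameter of $\mathcal G^r$ equals that of $\mathcal G$, and is at most $1.001L$. Using (S1), choose $c_1$ at distance at least $0.999L$ from $c_0$. Let $P$ be a shortest walk between chosen preimages of $c_0$ and $c_1$. Choose $c_2$ at distance at least $0.999L$ from $f(P)$. Complete $P$ to a closed walk $C$ by shortest walks to and from a preimage of $c_2$.

The images of the two new walks can meet $f(P)$ only within distance $0.002L$ of $c_0$ or $c_1$. Let $i=\lfloor0.02L\rfloor$. The net number of times that $f(P)$ passes from distance $i$ to distance $i+1$ from $c_0$ is one. So some edge between these layers has non-zero flow in $f(C)$. This contradicts Step 1 and the choice of $c_0$.

*Step 3.* Write $g_w$, for $w\in G^{r-1}$, for the lines parallel to $g$. By Lemma 3, $g$ fixes all high vertices. Suppose that $g_w$ does so, and that $w'$ is adjacent to $w$. For any $b$, the vertex $c=g_{w'}(b)$ is then equal or adjacent to every high neighbour of $b$.

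If $c\neq b$, then $b$ is low by (S2). By (S3), $b$ is a leaf and $c$ is not. In particular $g_{w'}$ fixes all high vertices. By connectivity, these conclusions hold for every $w'$.

The same local argument shows that only leaves are dominated, and every leaf is dominated by its neighbour. So (2) holds. Finally, no two leaves are adjacent, and no vertex is universal by (S1). ∎

## 4 The case of polynomial densities

Let $p=n^{-\alpha+o(1)}$ with $0<\alpha<1$ fixed, and put $\beta:=1-\alpha$ and $d:=np$. We construct a positive Horn formula that behaves like the disjunction $x=x'\vee y=y'$ on pairs of edges. Its universal variables serve to measure the sizes of definable sets.

Consider a fixed graph in which some vertices are called *roots*. For a set $S$ of non-roots, let $\delta(S):=|S|-\alpha e(S)$, where $e(S)$ counts edges inside $S$ and edges from $S$ to the roots. The graph is *safe* if $\delta(S)>0$ for all non-empty $S$.

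The extension theorem of Shelah and Spencer [13, 14] states that, for a safe graph, whp every placement of the roots in $G(n,p)$ extends to a map preserving all edges that meet a non-root. It is usually stated for distinct roots and $p=n^{-\alpha}$ with $\alpha$ irrational. Our version follows by slightly increasing $\alpha$, and by noting that identifying roots preserves safety.

**Lemma 4 (disjunction).** *There is a positive Horn formula $\Theta(x,x',y,y')$, depending only on $\alpha$, such that whp, in the reflexive graph $\mathcal G$:*

1. *$\Theta$ is false whenever $x\ne x'$ and $y\ne y'$;*
2. *$\Theta$ is true whenever $E(x,x')$ and $E(y,y')$ hold, and $x=x'$ or $y=y'$.*

*Proof.* If $\alpha<1/2$, let $X(x,x')$ be the set of common neighbours of $x,x'$, and put $\theta:=1-2\alpha$. Otherwise let $X(x,x')$ be the set of neighbours of such common neighbours, and put $\theta:=\beta$. In both cases $\theta>0$. By Chernoff bounds, whp every vertex has at most $2d$ neighbours, and $|X(x,x')|\le n^{\theta+o(1)}$ for all $x\ne x'$.

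Put $\kappa:=\min(\alpha,\beta)$, $m_i:=\lfloor i\beta/\alpha\rfloor$ and $\rho_i:=i\beta-m_i\alpha\in[0,\alpha)$. The sequence $(\rho_i)$ is either periodic or dense in $[0,\alpha)$. So we can fix $\ell\ge2/\beta$ with $\rho_\ell=\max_{i\le\ell}\rho_i$. Then $\eta:=\alpha-\rho_\ell$ satisfies
$$0<\eta\le\kappa.$$
For $\alpha>1/2$, this follows by considering the largest $i$ with $i\beta<\alpha$.

A *test* between $u$ and $v$ asserts that there is a walk $u,w_1,\dots,w_\ell,v$ in which each $w_i$ is adjacent to $m_i-m_{i-1}$ parameter variables. Each parameter occurs in just one atom.

Take $\tau:=\lfloor4\theta/\eta\rfloor+1$ tests with disjoint parameters. Assign them in cyclic order to the pairs $u_1v_1,\ u_2v_2,\ u_1v_2,\ u_2v_1$. With $\mathbf c$ listing all parameters, define
$$\Theta:=\forall\mathbf c\ \ \exists u_1,u_2\in X(x,x')\ \ \exists v_1,v_2\in X(y,y')\ \ (\text{all tests hold}).$$

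*Item 1.* Write the adjacency matrix as $M=pJ+W$, so that
$$M^k=W^k+\sum_{i<k}M^i(pJ)W^{k-1-i}.$$
The absolute row sums of $M$ and $W$ are $O(d)$, and $\|W\|=O(\sqrt d)$. So each entry of $M^k$ is $O(d^{k/2}+d^k/n)$. For $k=\ell+1$ this is $O(d^{\ell+1}/n)$.

Now fix the graph and choose $\mathbf c$ uniformly at random. The expected number of choices of the $u_i$, the $v_i$ and the walks that satisfy all tests is at most
$$n^{4\theta+o(1)}\left(\frac{d^{\ell+1}}n\Big(\frac{2d}n\Big)^{m_\ell}\right)^{\tau}=n^{4\theta-\tau\eta+o(1)}<1.$$
So some $\mathbf c$ refutes $\Theta$.

*Item 2.* Suppose that $x=x'$; the other case is identical with the roles of the $u_i$ and $v_i$ exchanged. Consider the graph formed by the tests, with roots $x,y,y',\mathbf c$ and the following further edges.

- If $\alpha<1/2$, join each $u_i$ to $x$, and each $v_i$ to both $y$ and $y'$.
- Otherwise, join each $u_i$ to $x$ through its own new vertex, and join each $v_i$ to $y$. This suffices because $y$ is a common neighbour of $y$ and $y'$.

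It is enough to show that this rooted graph is safe. Fix a non-empty set $S$ of non-roots.

A maximal run $w_{i+1},\dots,w_j$ of a test within $S$ contributes $\rho_j-\rho_i+\alpha>0$ to $\delta(S)$. If its edge to $u$ is also counted, this becomes $\rho_j\ge0$. If instead its edge to $v$ is counted, it becomes $\rho_\ell-\rho_i\ge0$. If both are counted, it becomes $-\eta$.

Apart from the tests, each $v_i\in S$ contributes $\theta$. Each $u_i\in S$, together with its new vertex if that lies in $S$, contributes at least $\theta+\kappa$. A new vertex on its own contributes $\beta$.

Hence $\delta(S)>0$ if $S$ contains no $u_i$ or no $v_i$. Otherwise $S$ contains two, three or four of these vertices, and the cyclic assignment gives the following bounds.

| Vertices | Contribution at least | Loss from tests at most |
|---|---|---|
| 2 | $2\theta+\kappa$ | $\lceil\tau/4\rceil\eta\le\theta+\eta$ |
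| 3 | $3\theta+\kappa$ | $\lceil\tau/2\rceil\eta\le2\theta+\eta$ |
| 4 | $4\theta+2\kappa$ | $\tau\eta\le4\theta+\eta$ |

Since $\theta>0$ and $0<\eta\le\kappa$, we have $\delta(S)>0$ in each case. ∎

**Proposition 3.** *Whp all surjective polymorphisms of $\mathcal G$ are projections, and $D=\emptyset$.*

*Proof.* Whp $\mathcal G$ is connected. Suppose that a surjective polymorphism $f$ depends on two coordinates $i\ne j$. Then there are adjacent points $x,x'$ differing only at $i$ with $f(x)\ne f(x')$, and similar points $y,y'$ for $j$. By Lemma 4, $\Theta$ holds in every coordinate of $(x,x',y,y')$ but fails on its image. This contradicts Theorem 4.

So $f$ is an automorphism applied to one coordinate, and this automorphism is trivial. Whp all degrees exceed all codegrees, so $D=\emptyset$. ∎

## 5 The case of dense graphs

### 5.1 Blocking sets

Here the set of loops is arbitrary. Write $\bar N(a)$ for the set of non-neighbours of $a$, and $\bar N(X):=\bigcup_{a\in X}\bar N(a)$. A set is *blocking* if it has no common neighbour.

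**Definition 2.** Let $\mathcal G$ have no universal vertex, and let $\gamma$ be the least size of a blocking set. For an integer $1\le t\le\gamma/20$, we call $\mathcal G$ *$t$-flexible* if every set of at most $4t$ vertices lies in a blocking set of size less than $\gamma+t$.

The next lemma is a quantitative relative of the classical Słupecki–Yablonskii argument, in which points with distinct values are made to share coordinates.

**Lemma 5 (one coordinate).** *Let $\mathcal G$ be $t$-flexible and $f:\mathcal G^r\twoheadrightarrow\mathcal G$. There is a coordinate $j$ such that, with $F(a):=\{f(x):x_j=a\}$, each $F(a)$ contains a vertex $\psi(a)$ that is adjacent to all of $F(b)$ for every neighbour $b$ of $a$.*

*Proof.* A set of points of $\mathcal G^r$ that takes fewer than $\gamma$ values in each coordinate has a common neighbour. We use this three times.

For a set $I$ of coordinates, an *$I$-pair* is a two-element set $\{f(x),f(x')\}$ where $x$ and $x'$ agree outside $I$. Call $I$ *rich* if there are $3t$ disjoint $I$-pairs. If $I$ is not rich, some set of fewer than $6t$ vertices meets all $I$-pairs.

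*Disjoint sets $I$ and $I'$ cannot both be rich.* Otherwise choose $t$ $I$-pairs and $t$ $I'$-pairs, all disjoint. Extend their union to a blocking set $S$ with $|S|<\gamma+t$. Choose preimages of the vertices of $S$, using the witnesses for the pairs. In each coordinate these take at most $|S|-t<\gamma$ values. They have a common neighbour, whose image is a common neighbour of $S$. This is impossible.

*Some singleton is rich.* The set of all coordinates is rich, as $f$ is surjective. Take the least $j$ for which $\{1,\dots,j\}$ is rich. Neither $\{1,\dots,j-1\}$ nor $\{j+1,\dots,r\}$ is rich. Suppose that $\{j\}$ is not rich either. Then a set $Z$ of fewer than $18t$ vertices meets all pairs of these three kinds.

For each $z\in Z$ choose a point whose value is not adjacent to $z$. The common neighbours of these points form a non-empty Cartesian product $\Omega$ on which $f$ avoids $Z$. Changing one coordinate within $\Omega$ therefore cannot change $f$. So $f$ has a constant value $c$ on $\Omega$. Add a point whose value is not adjacent to $c$. We still have fewer than $\gamma$ points, so they have a common neighbour. It lies in $\Omega$ and its value is not $c$, a contradiction.

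*Conclusion.* The complement of $\{j\}$ is not rich, so $|F(a)|<6t$ for all $a$. Suppose that the lemma fails at $a$. For each $c\in F(a)$ choose a point whose $j$th coordinate is adjacent to $a$ and whose value is not adjacent to $c$. These points have a common neighbour $y$ with $y_j=a$. Then $f(y)\notin F(a)$, which is absurd. ∎

A *section* is a map $\varphi:G\to G$ such that $c\in F(\varphi(c))$ for all $c$. Lemma 5 says that every section satisfies
$$\varphi(\bar N(\psi(a)))\subseteq\bar N(a)\qquad\text{for all }a.\tag{3}$$
Choose $m\ge1$ such that $\Phi:=\varphi^m$ satisfies $\Phi\circ\Phi=\Phi$, and put $\Psi:=\psi^m$. Iterating (3) gives
$$\Phi(\bar N(\Psi(a)))\subseteq\bar N(a)\qquad\text{for all }a.\tag{4}$$

**Lemma 6.** *The map $\Phi$ moves fewer than $t$ vertices.*

*Proof.* A set is blocking exactly when it meets every $\bar N(a)$. So by (4), $\Phi$ sends blocking sets to blocking sets. If $t$ vertices were moved, we could place them and their images, which are fixed, in a blocking set of size less than $\gamma+t$. Its image would have size less than $\gamma$. ∎

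### 5.2 Random dense graphs

From now on $p=n^{-o(1)}$ and $d:=nq\ge0.9\ln n$, where $q=1-p$. Define $k$ by $p^k=1/d$, and let $t:=\lfloor k/100\rfloor$. Then
$$1\le n/d=o(k)\qquad\text{and}\qquad k\le (n\ln d)/d.$$
The upper bound uses $\ln(1/p)\ge q$. The estimate $n/d=o(k)$ uses $\ln(1/p)\le2q$ when $p>1/2$, and $\ln(1/p)=o(\ln n)$ otherwise.

**Lemma 7.** *Whp the following hold for $G(n,p)$, with every choice of loops.*

1. *If there is no universal vertex, the graph is $t$-flexible.*
2. *Let $X,Y$ be disjoint, with $|Y|\le|X|=s$ and $1\le s\le t$. If $d\ge\ln^2n$ or $s\ge n/d^3$, then $|\bar N(X)\setminus\bar N(Y)|>s$.*

*Proof.* There are $\exp(O(n\ln^2d/d))$ sets of size at most $k$. A given set of size at most $0.999k$ has no common neighbour outside itself with probability at most $\exp(-nd^{-0.999}/2)$. Hence whp $\gamma>0.999k\ge20t$.

Likewise, a given $4t$-set has more than $2np^{4t}$ common neighbours outside itself with probability at most $\exp(-nd^{-0.04}/3)$. So whp every $4t$-set has at most $3np^{4t}$ common neighbours in all.

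Call a vertex *exceptional* if, counting a possible loop, it has more than $np^{0.999}$ neighbours. If $p\le1/2$, whp there are none. If $p>1/2$, convexity gives $1-p^{0.999}\le(2-2^{0.001})q$, so each vertex is exceptional with probability $e^{-\Omega(d)}$. In either case whp there are at most $n/d$ exceptional vertices.

Given a $4t$-set, add $\lceil(k-4t)/0.999\rceil$ independent uniformly random vertices. The expected number of unexceptional common neighbours that remain is at most $3np^k=3n/d$. Fix a choice meeting this bound, and add one non-neighbour of each remaining common neighbour. The resulting blocking set has size at most $k/0.999+o(k)<\gamma+t$. This proves item 1.

For item 2, the number of vertices of $\bar N(X)\setminus\bar N(Y)$ outside $X\cup Y$ is binomial, with mean at least
$$\tfrac n2\,p^s(1-p^s)\ge\tfrac n2\,sq\,p^{2s}\ge\tfrac12\,s\,d^{0.98}.$$
It is at most $s$ with probability at most $\exp(-sd^{0.98}/16)$. Under either hypothesis there are at most $(en/s)^{2s}=\exp(O(s\sqrt d))$ choices of $X$ and $Y$. Sum over $s$. ∎

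**Proposition 4.** *If $d\ge\ln^2n$, then whp, for every choice of loops, all surjective polymorphisms are projections and no neighbourhood contains that of another vertex.*

*Proof.* The second assertion is Lemma 7(2) with $s=1$.

Take a surjective polymorphism $f$ and any section $\varphi$. Suppose that the set $X$ moved by $\Phi$ is non-empty, and put $Y:=\Phi(X)$, which is disjoint from $X$. Lemmas 6 and 7 give some $a\in\bar N(X)\setminus\bar N(Y)$. Let $c=\Psi(a)$. By (4), $\bar N(c)$ misses $X$. Hence $c\ne a$, and (4) gives $\bar N(c)\subseteq\bar N(a)$. This contradicts the second assertion.

So every section is a permutation, which forces each $F(a)$ to be a singleton. Thus $f$ is an automorphism applied to $x_j$, and this automorphism is trivial. ∎

### 5.3 The last window

**Proposition 5.** *Let $0.9\ln n\le d\le\ln^2n$. Whp, if the reflexive graph $\mathcal G$ has no universal vertex, then it is tame, and $\mathcal G^\circ\ne\mathcal G$ exactly when some vertex has a single non-neighbour.*

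*Proof.* Let $H$ be the complement of $\mathcal G$. It is distributed as $G(n,d/n)$, so Lemmas 2 and 3 apply to it. In this proof, *neighbour*, *leaf*, *low* and *high* refer to $H$. By hypothesis $H$ has no isolated vertex, and $\mathcal G$ is connected by (S1).

By (S2) and (S3), two vertices have at most two common neighbours, each vertex has at most one low neighbour, and all neighbours of a low vertex are high. With Lemma 3, this also shows that $H$ has no non-trivial automorphism.

Fix a surjective polymorphism, with $F$ and $\psi$ as in Lemma 5, and any section $\varphi$. From (4) and the preceding remarks we obtain:

(∗) If $c=\Psi(a)\neq a$ and $\Phi$ fixes the high neighbours of $c$, then $c$ is low and $\bar N(c)\subseteq\bar N(a)$.

*Step 1. $\Phi$ fixes all high vertices.*

Let $X$ be the set of moved high vertices, and put $Y:=\Phi(X)$. Suppose that $s:=|X|\ge1$. Take $x\in X$ and $a\in\bar N(x)\setminus\bar N(Y)$. By (4), $c=\Psi(a)$ has no neighbour in $X$. So (∗) applies, and gives a path $x,a,u,c$ ending in a low vertex. By (S3), each $x$ has at most one such $a$. Lemmas 6 and 7(2) now force $s<n/d^3$.

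For each $x\in X$ choose 100 neighbours in $\bar N(Y)$. Let $w\le100s$ be the number of chosen vertices outside $X\cup Y$. By (S4), $X$ spans fewer than $2s$ edges. So $X\cup Y$ and the chosen vertices span at least $98s+w$ edges on at most $2s+w$ vertices. The ratio is at least $198/102>1.9$, contradicting (S4).

*Step 2. $\Phi$ moves only leaves.*

Let $x$ be moved, hence low. Let $a$ be a neighbour of $x$, and put $c=\Psi(a)$. If $c\ne a$, then by (∗) $c$ is low and within distance three of $x$. So $c=x$, and (∗) gives the absurdity $a\in\bar N(a)$. Hence $c=a$, and (4) shows that $\Phi(x)$ is a neighbour of $a$. This holds for every neighbour $a$ of $x$. Since $x$ lies on no 4-cycle, it is a leaf.

Thus all non-leaves are periodic under every section. In particular, **each $F(a)$ contains at most one non-leaf**.

*Step 3. The leaves and their neighbours.*

Write $a^*$ for the neighbour of a leaf $a$. Let $U$ be the set of these neighbours, and put $W:=\bar N(U)$. By (S3), the map $a\mapsto a^*$ is injective, and $W$ is independent in $H$ and disjoint from $U$.

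Let $a$ be a leaf. By (3), all neighbours of $\psi(a)$ lie in $F(a^*)$. So $\psi(a)$ has at most one non-leaf neighbour. It is therefore low, and hence a leaf. Every section satisfies $\varphi(\psi(a)^*)=a^*$, so $\psi$ permutes the leaves and every section permutes $U$.

By (3) again, $\psi(b)$ can be a leaf only if $b\in W$. So $\psi(a^*)$ and $\psi(a)^*$ are both non-leaves in $F(a^*)$, and are equal. Thus $\psi$ permutes $U$, and (3) gives $\varphi(W)\subseteq W$.

*Step 4. Tameness.*

Take any section $\varphi$ that inverts $\psi$ on the leaves. Every vertex is periodic under $\varphi$, so $\varphi$ is a permutation, and $\varphi(W)=W$.

Each edge of $H$ can be written $cb$ with $c\notin W$. Then $a:=\varphi(c)\notin W$. Both $c$ and $\psi(a)$ are non-leaves in $F(a)$, so $c=\psi(a)$. By (3), $\varphi(b)$ is a neighbour of $\varphi(c)$. Hence $\varphi$ is an automorphism of $H$, and so is the identity.

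The values of $\varphi$ on non-leaves were chosen freely, so a non-leaf $c$ belongs only to $F(c)$. Also $\psi$ fixes the leaves, and hence fixes $U$ pointwise. Now let $c\in F(a)$ with $c\ne a$. Then $c$ is a leaf. Applying (3) at $c^*$, to a section sending $c$ to $a$, gives $a\in\bar N(c^*)$. So $c$ dominates $a$ in $\mathcal G$. The vertex $c$ is itself undominated, since $c^*$ has no other leaf neighbour. This proves (2).

Finally, if $c$ dominates $a$ then $\bar N(c)\subseteq\bar N(a)$, so $c$ is a leaf by (S2) and (S3). Conversely, a leaf $c$ dominates the other neighbours of $c^*$. There are at least 999 of these, and they are pairwise adjacent in $\mathcal G$ by (S3). ∎

## 6 Computing the Q-cores

*Proof of Theorem 1.* Let $\sigma$ be the signature. Each element has its constant tuple in all relations with probability $2^{-|\sigma|}$, independently of the other elements. So whp the core has one element.

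Let $R$ have arity at least two. The formula $R(x,y,\dots,y)\wedge R(y,x,\dots,x)$ defines a graph distributed as $G(n,1/4)$ with some loops added. Every polymorphism of $\mathcal A$ preserves this graph. Proposition 4 gives item 1, and Lemma 1 gives items 2 and 3. ∎

*Proof of Theorem 2.* Item 1 holds for all reflexive graphs; for disconnected forests it appears in [12].

If $\mathcal G$ is disconnected, it maps onto $2\mathcal K_1^*$, and a power of $2\mathcal K_1^*$ maps onto it. Any equivalent substructure is reflexive and has at least two vertices, so it contains $2\mathcal K_1^*$. A sentence is false on this template exactly when a chain of atoms links a universal variable to an earlier variable. Undirected reachability is in Logspace by Reingold's theorem.

Suppose that $\mathcal G$ has a universal vertex $z$ and is not complete. Map two non-adjacent vertices to the ends of $\mathcal P_{111}$, and all others to its centre. Conversely, in a large power of $\mathcal P_{111}$, map the tuples of ends onto $G$ and all other tuples to $z$. Any equivalent substructure is reflexive, is not complete and has a universal vertex, so it contains $\mathcal P_{111}$. A sentence is false on this template exactly when an atom joins two distinct universal variables. The complete case is immediate.

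For item 2, it suffices to show that every sequence of values of $n$ has a subsequence along which the conclusion holds whp. If $np<0.9\ln n$, then whp there is an isolated vertex. If $nq<0.9\ln n$, then whp there is a universal vertex. Otherwise we may assume that $\ln(1/p)/\ln n$ converges to some $\alpha\in[0,1]$.

Apply Proposition 2 if $\alpha=1$, and Proposition 3 if $0<\alpha<1$. If $\alpha=0$, pass to a further subsequence and apply Proposition 4 or 5. In each case, whp, $\mathcal G$ is tame provided that it is connected and has no universal vertex. Proposition 1 then applies.

The criterion for $\mathcal G^\circ\ne\mathcal G$ is part of Proposition 5. In the other three ranges, whp $\mathcal G^\circ=\mathcal G$ and every vertex has at least two non-neighbours. ∎

## 7 Conclusion

Over any finite signature with a non-unary symbol, a uniformly random template whp has a Q-core as well behaved as a core: it is unique, and it is a retract of every equivalent template. Non-induced Q-cores nevertheless arise naturally, since the reflexive random graph has one throughout a window of width about $(\ln\ln n)/n$.

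Two questions remain. We allowed arbitrary loops only in the range of Proposition 4, so the evolution for partially reflexive graphs is incomplete. Also, Theorem 2 treats one function $p(n)$ at a time. We do not know whether its conclusion holds simultaneously at every step of the random graph process.
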